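# The complexity of making the projected gradient small on a fixed compact semialgebraic set

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods over a variety usually stop once the projection of the negative gradient to the tangent cone is small. Over a square, reaching such a point to high accuracy is known to be CLS-complete. We determine the complexity of this task over every fixed compact semialgebraic set defined over $\mathbb Q$, with no assumption on its singularities. The cost may be nonconvex. It is given by a program and promised to have a Lipschitz gradient, and the tolerance is written in binary.

The answer is governed by finitely many Euler classes in the cohomology of the limiting normal bundle of the set. An Euler class of order $q$ contributes exactly the complexity class $\mathrm{PLS}\cap\bigcap_{p\mid q}\mathrm{PPA}_p$, which we read as PLS for $q=1$ and as CLS for $q=\infty$. If the set has no Euler class, the task takes polynomial time.

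Every finite $q$ occurs for a compact real algebraic surface in $\mathbb R^3$ that is singular along a circle. For $m\times n$ matrices of rank at most $k$ in the unit ball, with $1\le k<n\le m$ fixed, the task is PLS-complete if $n$ is even and $k$ is odd, and CLS-complete otherwise.

# Chapter 1. Stationarity over singular sets: background, goals, and results

## 1.1 Introduction

Consider minimizing a smooth function $f$ over a compact set $\mathcal V\subset\mathbb R^N$ defined by polynomial equations and inequalities. Write $\Pi_x$ for projection to the tangent cone $T_x\mathcal V$. The natural extension of gradient descent to this setting [22] aims for a point satisfying

$$\|\Pi_x[-\nabla f(x)]\|\le\epsilon. \tag{1.1}$$

We call the problem of finding such a point $\mathrm{Stat}(\mathcal V)$. Our goal is to understand how its difficulty depends on the geometry of $\mathcal V$.

Levin [17] showed that much of the theory of optimization over manifolds breaks down at singularities, and asked for a principled treatment of varieties and stratified spaces. Later work produced algorithms that accumulate at stationary points over bounded-rank matrices [18], certain stratified sets [20], and closed sets [21]. These results do not tell us whether one feasible set is intrinsically harder than another.

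For simple domains, such questions have sharp answers. Fearnley, Goldberg, Hollender and Savani [7] proved that finding an approximate stationary point over a square is complete for $\mathrm{CLS}=\mathrm{PLS}\cap\mathrm{PPAD}$. Hollender and Zampetakis [12] proved PLS-completeness for bounded costs on $\mathbb R^d$ with $d\ge2$. Second-order stationarity over polytopes is treated in [16], and zeros of vector fields on spheres in [8].

We give an answer for all compact semialgebraic sets. Let $\mathrm{PPA}_p$ be the class of search problems that are total by counting modulo the prime $p$. Define

$$\mathcal C_1=\mathrm{PLS},\qquad \mathcal C_q=\mathrm{PLS}\cap\bigcap_{p\mid q}\mathrm{PPA}_p\quad(2\le q<\infty),\qquad \mathcal C_\infty=\mathrm{CLS}.$$

In Sec. 1.2.5 we attach to $\mathcal V$ a finite set $\mathcal O(\mathcal V)\subset\{1,2,\dots,\infty\}$, consisting of the orders of its Euler classes.

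**Theorem 1.1.** *Fix a nonempty compact semialgebraic set $\mathcal V$ defined over $\mathbb Q$. In the model of Sec. 1.2.1:*

1. *$\mathrm{Stat}(\mathcal V)$ is $\mathcal C_q$-hard for every $q\in\mathcal O(\mathcal V)$.*
2. *A polynomial-time algorithm, given any instance of $\mathrm{Stat}(\mathcal V)$, either solves it or selects some $q\in\mathcal O(\mathcal V)$ and reduces it to an instance of a $\mathcal C_q$-complete problem.*

Thus $\mathrm{Stat}(\mathcal V)$ takes polynomial time if $\mathcal O(\mathcal V)$ is empty, and is otherwise equivalent to the disjoint union of these complete problems. In particular, it is PLS-complete if $1\in\mathcal O(\mathcal V)$, and $\mathcal C_q$-complete if $\mathcal O(\mathcal V)=\{q\}$. We give two applications in the same model.

**Theorem 1.2.** *For every integer $q\ge1$ there is a compact real algebraic surface $\mathcal V\subset\mathbb R^3$, singular along a circle, such that $\mathrm{Stat}(\mathcal V)$ is $\mathcal C_q$-complete.*

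**Theorem 1.3.** *Fix $1\le k<n\le m$ and let $\mathcal V=\{X\in\mathbb R^{m\times n}:\operatorname{rank}X\le k,\ \|X\|_F\le1\}$. Then $\mathrm{Stat}(\mathcal V)$ is PLS-complete if $n$ is even and $k$ is odd, and CLS-complete otherwise.*

The mechanism is as follows. On a compact manifold, the signed number of critical points does not depend on the cost. Near a singular point, a local change of the cost can create critical points whose signs do not cancel. A count may then survive only modulo some integer, or not at all. We show that descent, bisection along curves, and the surviving counts account for the entire complexity of the problem.

On a singular set, a limit of points satisfying (1.1) with $\epsilon\to0$ need not be stationary [17, Sec. 3.1], [18]. Our theorems concern the stopping test (1.1) itself. The lower bounds also apply to any test that implies it.

We use several earlier ideas. Hiding critical points in a labyrinth of valleys comes from [7, 12], and encoding paths in vector fields goes back to [10]. Our plugs are modeled on those of Wilson [23], and radial extension is due to M.-H. Schwartz (see [3]). Counting critical points by intersection with a conormal cycle is the viewpoint of [15, Chap. IX].

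Chap. 2 proves the upper bounds, Chaps. 3 and 4 prove the lower bounds, and Chap. 5 proves Thms. 1.2 and 1.3.

## 1.2 Preliminaries

We may assume $N\ge2$. An object is *fixed* if it does not depend on the instance. Implied constants and polynomials may depend on fixed objects.

### 1.2.1 The search problem

Fix a cube $\Omega$ containing $\mathcal V$ in its interior. For $x\in\mathcal V$ and $g\in\mathbb R^N$, set

$$s(x,g)=\|\Pi_x[-g]\|=\max\{\langle -g,w\rangle:w\in T_x\mathcal V,\ \|w\|\le1\}.$$

**Definition 1** (The problem $\mathrm{Stat}(\mathcal V)$). An instance consists of rationals $L\ge1$ and $0<\epsilon<1$ in binary, and a polynomially clocked Turing machine that evaluates $f$ and $\nabla f$ at rational points of $\Omega$ to any requested precision. We are promised that $|f|,\|\nabla f\|\le L$ and that $\nabla f$ is $L$-Lipschitz on $\Omega$. A solution is a point $x\in\mathcal V$ with algebraic coordinates and $s(x,\nabla f(x))\le\epsilon$.

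Call $(x,g)$ a *stationary pair* if $s(x,g)=0$. Let $\Lambda\subset\mathcal V\times\mathbb R^N$ be the closure of the set of stationary pairs. This semialgebraic set is, up to sign, the limiting normal bundle of $\mathcal V$. We write $\Lambda_A$ for its part over $A\subset\mathcal V$ and $\Lambda_x$ for its fiber over $x$.

A *$\Lambda$-point* of a vector field $F$ is a point $x\in\mathcal V$ with $F(x)\in\Lambda_x$. The $\Lambda$-points of a function are those of its gradient.

**Lemma 1.4.** *We have $\operatorname{dist}((x,g),\Lambda)\le2s(x,g)$. Conversely, from a rational $x$ with $\operatorname{dist}((x,\nabla f(x)),\Lambda)\le\delta$, we can compute in polynomial time a point $x'\in\mathcal V$ with $s(x',\nabla f(x'))=O(L\delta)$.*

*Proof.* Let $a>s(x,g)$. For small $r$, every $y\in\mathcal V$ within distance $r$ of $x$ satisfies $\langle g,y-x\rangle\ge-a\|y-x\|$. Among these points, a minimizer of $\langle g,y-x\rangle+(2a/r)\|y-x\|^2$ therefore has $\|y-x\|\le r/2$. Hence $(y,\,g+(4a/r)(y-x))$ is a stationary pair. Letting $r\to0$ and $a\to s(x,g)$ gives the first claim.

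For the second claim, approximate $\nabla f(x)$ and use quantifier elimination to find a stationary pair within $O(\delta)$ of $(x,\nabla f(x))$. Then note that $s$ is 1-Lipschitz in $g$. □

### 1.2.2 Complexity classes

An instance of Iter is a circuit computing a map $\sigma$ from $\{0,\dots,M-1\}$ to itself. A node $i$ is *active* if $\sigma(i)>i$, and $0$ is required to be active. A solution is an active $i$ such that $\sigma(i)$ is inactive. This problem is PLS-complete (see [12, Sec. 2.1]).

We also use directed multigraphs of bounded degree whose neighbor lists are computed by circuits, with a distinguished root. The *excess* $\operatorname{ex}(j)$ of a vertex is its outdegree minus its indegree. Given that the root has nonzero excess modulo $q$, the *imbalance problem* asks for another such vertex. For $q=\infty$, congruence means equality. We use the following facts.

- For $q=\infty$, the problem lies in PPAD [8]. It is PPAD-hard when the root has excess $1$, since it then contains End-of-Line.
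- For a prime power $q=p^a$, it lies in $\mathrm{PPA}_p$. For $2\le q<\infty$ and root excess $1$ modulo $q$, it is complete for $\bigcap_{p\mid q}\mathrm{PPA}_p$ ([11], see also [9]).
- Given one instance of a complete problem for each of several classes, solving any one of them is complete for the intersection (see [7]).

Oracle separations between intersections of the classical search classes are given in [14].

### 1.2.3 Tame objects

A set or map is *tame* if it belongs to a fixed semialgebraic family defined over $\mathbb Q$, with parameters that are algebraic numbers of bounded degree and polynomial bit size. Quantifier elimination in a fixed number of variables [1] has two consequences.

**(T1)** First-order questions about boundedly many tame objects can be answered in polynomial time, with witnesses. Objects defined from them, including by semialgebraic choice, are tame. A tame set has boundedly many connected components.

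**(T2)** A positive number defined from boundedly many tame objects lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

Suppose a first-order property of $\delta$ and some tame objects holds for all sufficiently small $\delta>0$. By (T2), a single value $\delta=2^{-\mathrm{poly}}$ then works for a whole exponentially large collection of such objects. This is what *small enough* means in our reductions. Each reduction makes boundedly many successive choices of this kind.

We call a function *efficient* if its value and gradient can be approximated in polynomial time, and if both, together with the Lipschitz constant of the gradient, are at most $2^{\mathrm{poly}}$ on the region in use. All cutoff functions are $C^2$ and semialgebraic unless we need them to be smooth.

**Lemma 1.5.** *A tame continuous map $\partial[0,1]^d\to\mathbb R^d\setminus\{0\}$ of degree zero has a tame continuous extension to $[0,1]^d$ without zeros.*

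*Proof.* Partition the parameters of the continuous zero-free members of the family into finitely many cells over which the family is jointly continuous [5, Chap. 6]. The degree is constant on each cell. Contracting the cell semialgebraically gives a tame homotopy from the given map to one of finitely many fixed maps. Follow it by a fixed semialgebraic null-homotopy. □

### 1.2.4 Cells

Fix a finite Whitney stratification of $\mathcal V$ whose strata, called *cells*, are Nash (semialgebraic and analytic) diffeomorphic to Euclidean spaces. Write $NS$ for the normal bundle of a cell $S$. It is homeomorphic to $\mathbb R^N$, and Whitney's condition (a) gives $\Lambda_S\subset NS$.

We also require the pair $(NS,\Lambda_S)$ to be topologically trivial over $S$. To arrange this, follow the usual construction by decreasing dimension [6]. At each step, remove the lower-dimensional exceptional set given by Hardt's triviality theorem [2, Sec. 9.3] before cutting the remainder into cells.

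A cell is *full* if $\Lambda_S=NS$. Otherwise, we call the components of $NS\setminus\Lambda_S$ the *chambers* of $S$. By triviality, each chamber meets every fiber of $NS$.

Near a cell $S$, let $\pi$ be the nearest-point retraction and let $\rho(x)=\|x-\pi x\|^2$. Conditions (a) and (b) say that limits of tangent spaces of adjacent cells contain both the tangent space of $S$ and the limiting direction of $x-\pi x$. This gives the following standard fact (compare [19]).

**(W)** Each compact subset of $S$ has a neighborhood in which, at every point $x$ of another cell $S'$, the differential of $(\pi,\sqrt\rho)$ on $T_xS'$ has a right inverse of norm at most $2$.

### 1.2.5 Euler classes

Call the 0-dimensional cells *vertices* and the full 1-dimensional cells *edges*. Their union $Y$ is compact. A continuous vector field, or a $C^1$ function, is *admissible* if it has no $\Lambda$-point in $Y$.

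We use cohomology with compact supports and integer coefficients. Suppose the $\Lambda$-points of $F$ in a locally closed set $A\subset\mathcal V$ form a compact set. Pulling back the generator of $H^N(\mathbb R^N,\mathbb R^N\setminus0)$ along

$$(x,g)\longmapsto g-F(x) \tag{1.2}$$

gives a class in $H^N_c(\Lambda_A)$. This class is additive over separated pieces of the compact set. It is invariant under homotopies whose $\Lambda$-points in $A$ stay in a compact subset of $A$.

**Definition 2** (Euler classes). For admissible $F$, the *Euler class* $e(F)\in H^N_c(\Lambda_{\mathcal V\setminus Y})$ is the class above. We define

$$\mathcal O(\mathcal V)=\{\text{order of }e(\nabla f): f\text{ an admissible polynomial}\}.$$

The unit tangent $\tau$ of an edge has a limit at each end. If $p$ is the vertex at that end, then $\Lambda_p$ contains the limiting hyperplane $\tau^\perp$.

**Lemma 1.6.** *The class $e(F)$ depends only on which component of $\mathbb R^N\setminus\Lambda_p$ contains $F(p)$, for each vertex $p$. In particular, $\mathcal O(\mathcal V)$ is finite.*

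*Proof.* Suppose $F$ and $F'$ select the same components. A path from $F(p)$ to $F'(p)$ that avoids $\Lambda_p$ also avoids $\Lambda_x$ for $x$ near $p$, because $\Lambda$ is closed. We can therefore deform $F$ through admissible fields until it agrees with $F'$ at the vertices.

On each edge, $\langle F,\tau\rangle$ and $\langle F',\tau\rangle$ never vanish and now have the same nonzero limit at an end. Hence the straight homotopy from $F$ to $F'$ is admissible. □

For example, on a square in $\mathbb R^2$ the map $(x,g)\mapsto g-x$ is a homeomorphism $\Lambda\to\mathbb R^2$. There are no edges in our sense, and $\mathcal O=\{\infty\}$, in agreement with [7].

# Chapter 2. Upper bounds

In this chapter we prove Thm. 1.1(2). By Lemma 1.4, after rescaling $\epsilon$ it suffices to find $x$ with $\operatorname{dist}((x,\nabla f(x)),\Lambda)=O(\epsilon)$. We call such a point a solution throughout the chapter.

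## 2.1 Descent

**Proposition 2.1.** $\mathrm{Stat}(\mathcal V)$ reduces to a problem in PLS.

*Proof.* Take a grid of mesh $\mu$ in $\Omega$. For a grid point $z$, let $x$ be a nearest point of $\mathcal V$, chosen semialgebraically. Assign to $z$ the value $f(x)$, rounded to accuracy $\mu$. Let $g$ approximate $\nabla f(x)$ to accuracy $\mu$, and let $y$ minimize $\langle g,y-x\rangle+L\|y-x\|^2$ over $\mathcal V$. The neighbor of $z$ is a grid point nearest to $y$.

Passing to the neighbor lowers the value by at least $\frac L2\|y-x\|^2-O(L\mu)$. At a local optimum we therefore have $\|y-x\|=O(\sqrt\mu)$. Since $(y,\,g+2L(y-x))$ is a stationary pair, $y$ is a solution when $\mu\le(\epsilon/L)^2$. □

## 2.2 Searching the vertices and edges

**Lemma 2.2.** *In polynomial time, we can find either a solution or the following data:*

- *an admissible polynomial $f_*$ from a fixed finite list;*
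- *a tame admissible $C^1$ field $F_0$ with $e(F_0)=e(\nabla f_*)$, such that $\|F_0(p)-\nabla f(p)\|\le\epsilon/10$ and $\operatorname{dist}(F_0(p),\Lambda_p)\ge\epsilon$ at every vertex $p$;*
- *an orientation $\tau$ of the edges with $\inf\langle F_0,\tau\rangle>0$, such that any point of an edge with $\langle\nabla f,\tau\rangle\le\epsilon$ yields a solution in polynomial time.*

*Proof.* Compute rational vectors $g_p$ within $\epsilon/10$ of $\nabla f(p)$. If some $g_p$ is within $\epsilon$ of $\Lambda_p$, we are done. Otherwise $|\langle g_p,\tau\rangle|\ge\epsilon$ at every end of every edge.

Parametrize the closed edges semialgebraically, so that position and tangent are Hölder continuous in the parameter. Since edges are full, a point with $|\langle\nabla f,\tau\rangle|=O(\epsilon)$ is a solution. Given two points of an edge where this derivative has opposite signs, bisection finds a solution in polynomially many steps. We may therefore assume that the signs at the two ends agree, and orient the edge to make them positive. Any point with $\langle\nabla f,\tau\rangle\le\epsilon$ then yields a solution.

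Suppose the oriented edges contain a directed cycle. Divide it into $2^{\mathrm{poly}}$ arcs, each of length at least $\ell=2^{-\mathrm{poly}}$, on which the derivative varies by at most $\epsilon/2$. Round $f$ at the division points to accuracy $\epsilon\ell/10$. The total change around the cycle is zero, so binary search finds an arc along which the rounded value does not increase. The derivative is at most $\epsilon$ on this arc, and we obtain a solution.

In the remaining case, assign values to the vertices that increase along the edges. Take affine functions with these values and gradients $g_p$ near the vertices, and interpolate with positive derivative along the edges. Extending to $\mathbb R^N$ and approximating in $C^1$ gives an admissible polynomial $f_*$ that selects the same components as the $g_p$. We fix one $f_*$ for each selection of components that can arise.

Finally, set $F_0=\sum_p\chi_pg_p+(1-\sum_p\chi_p)\nabla f_*$, where $\chi_p$ is a cutoff with $\chi_p(p)=1$ and small enough support. Its tangential component on the edges has positive infimum, and $e(F_0)=e(\nabla f_*)$ by Lemma 1.6. □

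## 2.3 Counting

*Proof of Thm. 1.1(2).* Apply Lemma 2.2. If it does not return a solution, let $q\in\mathcal O(\mathcal V)$ be the order of $e(F_0)$. For $q=1$, Prop. 2.1 suffices. Otherwise we must also reduce the instance to PPAD if $q=\infty$, and to $\mathrm{PPA}_p$ for each prime $p\mid q$ if $q$ is finite.

The group $H^N_c(\Lambda_{\mathcal V\setminus Y})$ is finitely generated. It therefore has a homomorphism $\psi$ with $\psi(e(F_0))\ne0$, taking values in $A=\mathbb Z$ in the first case and in some $A=\mathbb Z/p^a$ in the second.

Since $\dim\Lambda\le N$, such a homomorphism is a Borel–Moore $N$-cycle on $\Lambda_{\mathcal V\setminus Y}$. Concretely, it is a fixed chain $\Psi$ that assigns weights in $A$ to oriented $N$-dimensional strata of $\Lambda$ and whose boundary lies in $\Lambda_Y$. The intersection number of $\Psi$ with the graph of $F_0$ is $\pm\psi(e(F_0))$.

Take a grid of small enough mesh $\mu$ in $\Omega$. Let $F_1$ be the multilinear interpolant of $\mu$-accurate values of $\nabla f$. For $u\in\mathbb R^{2N}$, define

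$$H(x,t)=\big(x,\ (1-t)F_0(x)+tF_1(x)\big)+u .$$

This map is tame on each *prism* $C\times[0,1]$, where $C$ is a grid cube.

For each face of a prism, consider the shifts $u$ for which $H$ on that face is not transverse to the strata of $\Lambda$. By Sard's theorem they form a tame set with empty interior. Choosing the coordinates of $u$ successively small enough avoids all these sets at once. Each $N$-dimensional face then has an intersection number with $\Psi$, which we call its *flux*. Fluxes are bounded and computable by (T1).

Form a graph whose vertices are the prisms and a root. Join adjacent prisms with multiplicity and direction given by the flux through their common face. Join the root to each prism according to the flux through its face $t=0$.

The shifted graph of $F_0$ is tame and transverse to $\Lambda$. Hence the root has boundedly many neighbors, all computable, and its excess is $\pm\psi(e(F_0))\neq0$ in $A$. Faces over $\partial\Omega$ miss $\Lambda$.

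Now suppose a prism has nonzero excess in $A$. If its image misses $\Lambda_Y$, the fluxes through all its faces sum to zero. Its face $t=1$ must then meet $\Lambda$, which gives a solution.

Otherwise, we can compute $(x,g)\in\Lambda_Y$ with $g$ as close as we wish, by the choice of $\mu$ and $u$, to the segment from $F_0(x)$ to $\nabla f(x)$. By Lemma 2.2, $x$ is not a vertex. Thus $x$ lies on an edge and $\langle g,\tau\rangle=0$. Since $\inf\langle F_0,\tau\rangle>0$, this forces $\langle\nabla f(x),\tau\rangle\le\epsilon$, which again yields a solution.

We have reduced the instance to the imbalance problem over $A$, as required. □

# Chapter 3. Hiding critical points in Euclidean space

The lower bounds have two parts. In this chapter we show that, in dimension at least two, an instance of Iter lets us replace a vector field by a gradient without creating zeros that are easy to find. In the next chapter we construct suitable vector fields on the cells of $\mathcal V$.

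## 3.1 A labyrinth

Fix two $C^2$ semialgebraic functions $b,\theta:\mathbb R\to[0,1]$. The function $b$ is even, equals $1$ near $0$, is nonincreasing on $[0,\infty)$, and vanishes outside $(-1/3,1/3)$. The function $\theta$ is nondecreasing, equals $0$ on $(-\infty,1/3]$, and equals $1$ on $[2/3,\infty)$.

**Lemma 3.1.** *From an instance of Iter we can construct an efficient $D:\mathbb R^2\to[0,1]$ such that $D(t,y)=b(y)$ for $t\le1/6$, and $D(t,y)=0$ for $t\ge3/4$ or $|y|\ge1/3$. For an absolute constant $C$, any point violating*

$$\partial_tD\ge-C|\partial_yD| \tag{3.1}$$

*yields a solution of the instance.*

*Proof.* Let $A_i$ be the set of active nodes greater than $i$. We list subsets of the nodes, starting with $\{0\}$ and continuing through rounds $i=0,\dots,M-1$. Round $i$ has entries indexed by $j=0,\dots,M$. Entry $j$ is $A_i\cup\{\max(i,j)\}$ if $i$ is active and $j\le\sigma(i)$, and is $A_i$ otherwise.

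The list ends with the empty set. Consecutive entries $J,J'$ are related in one of three ways:

1. $J\subset J'$;
2. $J'=(J\setminus\{j\})\cup\{j+1\}$ for some $j\in J$;
3. $J'=J\setminus\{\sigma(i)\}$, where the index $i$ of the current round is a solution.

Put $b_J(y)=b(\operatorname{dist}(y,J))$, with $b_\emptyset=0$. We pass from $b_J$ to $b_{J'}$ in two units of time. In cases 1 and 3, use convex interpolation with weight $\theta$. In case 1 the time derivative is then nonnegative.

In case 2, first interpolate upward to $b_{J\cup[j,j+1]}$. Then shrink the interval through $[j+\theta(t),j+1]$. This translates one flank of the profile, so (3.1) holds with $C=\max\theta'$.

Let $T$ be the total duration. Scale both variables by $\delta=1/(4T)$, which preserves (3.1), and run the process during $1/2\le t\le3/4$. For $t\le1/2$, set $D=b(y/w(t))$ with $w(t)=1-(1-\delta)\theta(2t)$. There we have $|\partial_tD|\le|w'|\,|\partial_yD|$. Evaluating $D$ requires only boundedly many values of $\sigma$. □

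## 3.2 Hiding the critical points in a slab

A *slab* in $\mathbb R^d$ is the product of a compact interval, with coordinate $t$, and a closed ball in $\mathbb R^{d-1}$, with coordinate $y$.

**Lemma 3.2.** *Let $d\ge2$, and fix a $C^1$ function $g$ on a slab with $\partial_tg<0$ on the boundary. There is $c>0$ with the following property. From an instance of Iter we can construct an efficient $E$, supported in the interior and with $|E|\le1/c$, such that any point with $\|\nabla(g+E)\|\le c$ yields a solution.*

*Proof.* All changes to $g$ below are compactly supported in the interior.

*Step 1: confining the critical points to tubes.* After a $C^1$-small change, $g$ is smooth near the compact set $\{\partial_tg\ge0\}$ and is generic there as a family of functions of $y$. Then the functions $g(t,\cdot)$ have only finitely many degenerate critical points in that region, each isolated in its slice [4].

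At each such point $(t_0,y_0)$, subtract a smooth function $\chi(y)\varsigma(t)$ of small support. Here $\chi=1$ near $y_0$, and $\nabla_yg\ne0$ on the support of $\nabla\chi$ for $t$ near $t_0$. The function $\varsigma$ is uniformly small, with $\varsigma'(t_0)$ large. This makes $\partial_tg(t_0,y_0)<0$ without changing the critical points of the slices or their Hessians.

The compact set $\{\nabla_yg=0,\ \partial_tg\ge0\}$ now consists of nondegenerate critical points of slices. It is covered by finitely many disjoint compact arcs of such points. Each arc is a graph over $t$ and has $\partial_tg<0$ at its ends.

By the Morse lemma with parameters, all critical points of $g$ lie in disjoint *tubes*. These are charts $[0,1]\times\{\|y\|\le r\}$ in which

$$g=a(t)+\sum_i\pm y_i^2,\qquad a'(0)<0,\quad a'(1)<0 .$$

*Step 2: shortening the tubes.* Let $\chi(y)$ be a cutoff that equals $1$ for $\|y\|\le r/2$, is supported in $\|y\|<r$, and has $\|\nabla\chi\|\le4/r$. Choose $\tilde a$ uniformly close to $a$, equal to it near the ends, and with negative derivative at the points of a fine subdivision.

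Adding $\chi\cdot(\tilde a-a)$ creates no critical points off the axis. Cut the inner tube at the subdivision points and rename the pieces. We may thus assume that the oscillation of $a$ is less than $\kappa=\alpha^2$, for a rational $0<\alpha\le r/10$.

*Step 3: inserting the labyrinth.* Replacing $g$ by $-g(1-t,y)$ in the tube if necessary, we may assume that one of the squares, denoted $u^2$, has a positive sign. Choose $\ell$ with $\ell'<0$ such that $\ell=a$ near $0$ and $\ell=a-\kappa$ near $1$. Choose even $C^2$ functions $G_0,G_1$, with positive derivative for $u>\alpha$, such that

$$(G_0,G_1)=\big(\kappa-\kappa b(u/\alpha),\ \kappa\big)\ \text{ for }|u|\le\alpha,\qquad (G_0,G_1)=(u^2,\ \kappa+u^2)\ \text{ for }|u|\ge2\alpha .$$

Let $P_t(u)$ pass from $u^2$ to $G_0$, then to $G_1$, and then to $\kappa+u^2$. The three convex interpolations use the weights $\theta(3t)$, $\theta(3t-1)$ and $\theta(3t-2)$. Put $H=\ell(t)+P_t(u)$.

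Outside the interior of the rectangle $[1/3,2/3]\times[-\alpha,\alpha]$, the equation $\partial_uP_t=0$ implies $\partial_tP_t=0$. Hence $H$ has no critical points there. Inside the rectangle, redefine

$$H=\ell(t)+\kappa-\kappa D(3t-1,u/\alpha),$$

which agrees with the old definition near the boundary. Except at points that yield a solution, (3.1) gives

$$\partial_tH\le\ell'+3C\alpha|\partial_uH|.$$

So $\|\nabla H\|$ is bounded below at all other points, independently of the instance.

Now add $\chi(y)\,[H-a(t)-u^2]$ to $g$. The bracket vanishes near $t=0$ and $t=1$, is at most $7\kappa$ in absolute value, and is independent of $u$ for $|u|\ge2\alpha$.

Where $\|y\|\le r/2$, the bound on $\nabla H$ applies. Where $\|y\|\ge r/2$, differentiate in all of $y$ if $|u|\ge2\alpha$, and in the coordinates of $y$ other than $u$ otherwise. In both cases the derivative has norm at least $r/2-28\kappa/r\ge r/5$.

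*Step 4: efficiency.* The total change is a fixed $C^1$ function plus efficient, uniformly bounded functions composed with fixed charts. Approximate the fixed function by a rational spline and the charts by rational polynomials, both in $C^1$.

In the new chart coordinates, the instance-dependent terms are unchanged and the remaining term moves by a small amount in $C^1$. The lower bound on the gradient does not depend on the instance, so one fixed approximation preserves it up to a constant factor. □

## 3.3 From vector fields to gradients

**Proposition 3.3.** For each $d\ge2$ there is $c>0$ with the following property. Suppose we are given an instance of Iter, a cube $Q=[-R,R]^d$, an efficient function $h$, a continuous field $v$ that can be evaluated in polynomial time, and rationals $\gamma>0$ and $0<\lambda\le cR$. Assume that

- $v=\nabla h$ and $\|v\|\ge\gamma$ on $Q\setminus\frac34Q$;
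- $v$ and $\nabla h$ vary by at most $c\gamma$ over distances at most $\lambda/c$ in $Q$.

Then we can construct an efficient $E$, supported in the interior of $Q$, with $|E|\le\lambda(\gamma+\sup_Q\|\nabla h\|)/c$, such that any $x\in Q$ with $\|\nabla(h+E)(x)\|\le c\gamma$ either satisfies $\|v(x)\|<\gamma$ or yields a solution of Iter.

*Proof.* We add many small functions that decrease in the direction $-v$ except in thin slabs, and then apply Lemma 3.2 in each slab.

*Plugs.* Let $K=(21d)^d$. Choose $\omega>0$ and $K+1$ *heights* $\tau\in[2d,3d]$ spaced $20\omega$ apart. Let $\beta(y)$ be a radial cutoff that equals $1$ for $\|y\|\le d$ and $0$ for $\|y\|\ge2d$. Let $\varphi_\tau(t)$ be a $C^2$ semialgebraic function supported in $[-2d,\tau+\omega]$, with slope $-2$ on $[-d,d]$, and nonincreasing outside $[\tau-\omega,\tau+\omega]$.

The *plug* $U_\tau=\beta\varphi_\tau$ satisfies $\partial_tU_\tau=-2$ on its *core* $\{|t|,\|y\|\le d\}$. It satisfies $\partial_tU_\tau\le0$ outside its *rise* $\{|t-\tau|\le\omega,\ \|y\|\le2d\}$. Its *slab* is the larger set $\{|t-\tau|\le2\omega,\ \|y\|\le3d\}$. The support and the slab lie within distance $5d$ of the origin.

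*Placement.* For $z\in\lambda\mathbb Z^d\cap Q$ with $\|v(z)\|\ge\gamma/2$, put $a_z=\gamma+\|\nabla h(z)\|$. Choose an orthogonal matrix $O_z$ with first column $-v(z)/\|v(z)\|$. Rational approximations with relative error $c$ suffice for these quantities and for all threshold tests. If $z\in\frac78Q$, add to $h$ the function

$$\lambda a_z\,U_{\tau(z)}\big(O_z^T(x-z)/\lambda\big).$$

Call the result $h_1$.

We choose the heights so that the slabs are disjoint. Color $z$ by the residue of $z/\lambda$ modulo $21d$, and process the colors in order. Points of the same color do not interact. A point interacts with at most $K$ others, whose slabs are parallel to its own up to an angle $O(c)$. Each of these excludes at most one height, so we take the first remaining one. This rule is a recursion of bounded depth and branching, and hence takes polynomial time.

*Comparison with a compact family.* Call a function a *model* if it has the form

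$$g(\xi)=\langle p,\xi\rangle+\sum_iU_{\tau_i}(\xi-\xi_i),$$

with $\|p\|\le1$, at most $K$ summands, and $\|\xi_i\|\le10d$. Models form a compact family in the $C^1$ norm on $\|\xi\|\le5d$.

Suppose $\|v(z)\|\ge3\gamma/4$. Then the rescaled function $[h_1(z+\lambda O_z\xi)-h(z)]/(\lambda a_z)$ is $O(c)$-close in $C^1$ to a model that we can compute. This model has $\partial_tg\le-1/3$ outside its rises. Indeed, if $z\in\frac{13}{16}Q$, the cores cover the ball. Otherwise $v(z)=\nabla h(z)$ has norm at least $\gamma$, so $p_1\le-1/3$.

It follows that $\|\nabla h_1\|\ge\gamma/4$ outside the slabs wherever $\|v\|\ge\gamma$. If $z$ carries a plug, it also follows that its model has $\partial_tg\le-1/3$ on the boundary of the slab of $z$.

*Repair.* For each height, the models satisfying this boundary inequality form a compact family. The correction that Lemma 3.2 supplies for one model also works, with half the constant, throughout a $C^1$ neighborhood of that model. Finitely many corrections therefore suffice.

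Choose $c$ small compared with their constants and with a Lebesgue number of this finite cover. In each slab with $\|v(z)\|\ge3\gamma/4$, add the rescaled correction selected by its model. Since the slabs are disjoint, this gives the claimed gradient bound. The bound on $|E|$ holds because boundedly many terms overlap at any point. □

# Chapter 4. Lower bounds over singular sets

We now prove Thm. 1.1(1). Let $\mathcal F$ be the set of full cells of dimension at least two.

## 4.1 Clean cost functions

**Definition 3** (Clean functions and charges). A $C^2$ function $f$ is *clean* in an open set if it has finitely many $\Lambda$-points there, and each is a nondegenerate critical point of $f|_S$ for some $S\in\mathcal F$, near which $f=f\circ\pi+\rho$.

The *index* of such a point is the sign of the Hessian determinant of $f|_S$. The *charge* of a set of such points is the vector in $\mathbb Z^{\mathcal F}$ that lists the sum of the indices on each cell.

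We can prescribe the gradient at an isolated critical point $x_0$ of $f|_S$. For $\nu\in N_{x_0}S$ and a cutoff $\chi$ equal to $1$ near $x_0$, replace $f$ by

$$f+\chi\cdot\big(f\circ\pi+\langle\nu,x-\pi x\rangle+\rho-f\big). \tag{4.1}$$

This leaves $f|_S$ unchanged and makes $\nabla f(x_0)=\nu$.

**Lemma 4.1.** *Let $f$ be a tame $C^2$ function, and let $O$ be a tame open set disjoint from $Y$ in which the $\Lambda$-points of $f$ form a compact set. A tame change with compact support in $O$ makes $f$ clean in $O$.*

*Proof.* Treat the cells by increasing dimension, working inside $O$. When we reach $S$, the $\Lambda$-points on $S$ form a compact set. Indeed, a limit of such points on a lower cell would be a clean $\Lambda$-point, and by (W) these have no other $\Lambda$-points nearby.

Add $\chi(x)\langle a,x\rangle$, where $\chi=1$ near this compact set and its support misses all other cells of dimension at most $\dim S$. For small generic $a$, the $\Lambda$-points on $S$ stay in the interior of $\{\chi=1\}$. By Sard's theorem they are nondegenerate critical points of $f|_S$, and so are finite in number.

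At each of them apply (4.1) with a cutoff of small enough support. Take $\nu=0$ if $S$ is full, and take $\nu$ in a chamber otherwise. In the second case the $\Lambda$-point disappears. New $\Lambda$-points arise only on cells of higher dimension. The procedure makes boundedly many semialgebraic choices, so the result is tame. □

**Lemma 4.2.** *Let $S\in\mathcal F$, and let $U\supset S$ be open in $\mathcal V$. There is $r_S\in H^N_c(\Lambda_U)$ such that every clean $\Lambda$-point on $S$ contributes its index times $r_S$. The restriction of $r_S$ generates $H^N_c(NS)\cong\mathbb Z$.*

*Proof.* Extend a tangent field $w$ on an open subset of $S$ to the field $D\pi^T(w\circ\pi)+\nabla\rho$. By (W), its $\Lambda$-points near $S$ are exactly the zeros of $w$. Near a clean point, $\nabla f$ has this form.

The resulting class is additive, and is invariant under homotopies of $w$ with compact zero set. Since $S\cong\mathbb R^d$, any two nondegenerate zeros of equal index are related by such a homotopy, and two of opposite index can be cancelled. This proves the first claim.

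On $NS$, the map (1.2) is a local diffeomorphism at a nondegenerate critical point. This proves the second claim. □

Taking $U=\mathcal V\setminus Y$ gives a homomorphism $r:\mathbb Z^{\mathcal F}\to H^N_c(\Lambda_{\mathcal V\setminus Y})$.

Now fix $q\in\mathcal O(\mathcal V)$ and an admissible polynomial realizing it, which we may take rational. Lemma 4.1 turns it into a fixed clean function $f_0$ with the same Euler class. If $I$ is the total charge of $f_0$, then

$$r(I)=e(\nabla f_0)\quad\text{has order }q. \tag{4.2}$$

After a small perturbation away from its $\Lambda$-points, $f_0$ is nonconstant on every cell of positive dimension.

## 4.2 Creating critical points near singularities

**Definition 4** (Emitters). An *emitter* consists of

- an injective semialgebraic arc $\xi:[0,1]\to\mathcal V\setminus Y$ that avoids the $\Lambda$-points of $f_0$;
- a fixed semialgebraic family of $C^2$ functions $u_{t,\delta}$, for $t\in[0,1]$ and $0<\delta<\delta_0$, supported in the open balls $B(\xi(t),\delta)$.

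We require that $f_0+u_{t,\delta}$ be clean and that its charge in the ball be independent of $(t,\delta)$. This vector is the *charge of the emitter*.

The next result shows that every relation among the classes $r_S$ can be realized by changing the cost in arbitrarily small balls.

**Proposition 4.3.** Every element of $\ker r$ is a sum of charges of emitters.

*Proof.* List the cells of $\mathcal V\setminus Y$ by nonincreasing dimension. The union of any initial part of the list is open in $\mathcal V$. We prove the claim by induction for each such union, with $r$ taking values in the cohomology of $\Lambda$ over that union.

Let $U$ be one such union and $S$ the next cell. We have an exact sequence

$$H^{N-1}_c(\Lambda_S)\xrightarrow{\ \partial\ }H^N_c(\Lambda_U)\longrightarrow H^N_c(\Lambda_{U\cup S})\longrightarrow H^N_c(\Lambda_S). \tag{4.3}$$

If $S$ is full, then $\Lambda_S\cong\mathbb R^N$. The first group vanishes, and $r_S$ maps to a generator of the last. Hence the kernel of $r$ does not grow.

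Suppose $S$ is not full. Since $NS\cong\mathbb R^N$, the sequence of the pair $(NS,\Lambda_S)$ shows that

$$\partial':H^{N-1}_c(\Lambda_S)\to H^N_c(NS\setminus\Lambda_S)=\mathbb Z^{\text{chambers}}$$

is injective, and that its image consists of the vectors with sum zero. Every element of $H^{N-1}_c(\Lambda_S)$ is therefore a sum of classes $z_{C,C'}$ defined by $\partial'z_{C,C'}=[C]-[C']$, where $C,C'$ are chambers.

We construct an emitter for each ordered pair $(C,C')$. Since $S$ is not a vertex, it contains an arc $\xi$ along which $f_0|_S$ has no critical point. For small $\delta$, the closed ball around $\xi(t)$ meets $\mathcal V$ only in $U\cup S$. It contains no $\Lambda$-point of $f_0$ and no critical point of $f_0|_S$. Inside this ball, do the following.

1. Use a cutoff to replace $f_0$ by $f_0(\xi(t))+\|x-\xi(t)\|^2$ near the center.
2. Add a small generic linear function times a cutoff, so that the critical points on $S$ are finite and nondegenerate. One of them is a local minimum, of index $1$. Their indices sum to zero, because $f_0|_S$ had no critical points in the ball.
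3. Use (4.1) to put the gradient in $C$ at that minimum, and in $C'$ at all the other critical points. No $\Lambda$-point remains on $S$.
4. Apply Lemma 4.1 in the complement of $S$ in the ball.

All choices can be made semialgebraically in $(t,\delta)$, so the charge is a semialgebraic function of $(t,\delta)$. By cell decomposition, it is constant for $t$ in some closed subinterval and all small $\delta$. Restricting to that subinterval gives an emitter $u=u_{t,\delta}$. Its charge $J$ is supported on the cells of $U$.

To identify $r(J)$, consider over the ball the map

$$(x,g,\eta)\longmapsto g-\nabla f_0(x)-\eta\nabla u(x),\qquad 0\le\eta\le1.$$

On both $\Lambda_{U\cup S}\times[0,1]$ and $NS\times[0,1]$, its zero set is compact and misses $\eta=0$. It also misses $\Lambda_S\times\{1\}$. The map therefore defines a class

$$z\in H^N_c(\Lambda_S\times(0,1))=H^{N-1}_c(\Lambda_S).$$

The same map defines a class on $(\Lambda_{U\cup S}\times(0,1])\setminus(\Lambda_S\times\{1\})$. Its restrictions to the disjoint closed subsets $\Lambda_S\times(0,1)$ and $\Lambda_U\times\{1\}$ are $z$ and $r(J)$. By exactness, their coboundaries in $H^{N+1}_c(\Lambda_U\times(0,1))=H^N_c(\Lambda_U)$ cancel. Thus $\partial z=\pm r(J)$.

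The same argument with $NS$ in place of $\Lambda_{U\cup S}$ shows that $\pm\partial'z$ lists the index sums of the critical points on $S$, chamber by chamber. This vector is $[C]-[C']$. Hence $r(J)=\pm\partial z_{C,C'}$, with a sign that depends only on $S$.

Finally, let $J_0$ lie in the kernel of $r$ over $U\cup S$. By (4.3), its class over $U$ lies in the image of $\partial$. It is therefore the class of a sum of charges of the emitters just constructed. Subtract that sum from $J_0$ and apply the induction hypothesis. □

## 4.3 The reduction

*Proof of Thm. 1.1(1).* We are given an instance of Iter and a graph of bounded degree on $\{0,\dots,M-1\}$ whose root $0$ has excess $1$ modulo $q$. Call $j\ne0$ *unbalanced* if $\operatorname{ex}(j)\not\equiv0\pmod q$. For $q=1$, take the graph with one vertex and no arcs.

By Sec. 1.2.2, it suffices to construct a cost whose solutions reveal an unbalanced vertex or a solution of Iter.

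*Step 1: assigning charges to the graph.* Suppose first that $q<\infty$. By (4.2) and Prop. 4.3, both $qI$ and $-qI$ are sums of charges of emitters. Take a sufficiently large fixed number of copies of these emitters, and pass to pairwise disjoint subarcs.

Vertex $j$ of the graph *owns* the ball $B(\xi(j/M),\delta)$ of each emitter. Choose $\delta$ small enough that these balls are at distance more than $10\delta$ from each other and from the $\Lambda$-points of $f_0$. The root also owns the $\Lambda$-points of $f_0$.

By adding $u_{j/M,\delta}$ in some of its balls, we give each vertex $j$ that is not unbalanced the total charge

$$\operatorname{ex}(j)\,I. \tag{4.4}$$

Call the resulting function $f_1$. It is clean and efficient, and is tame on every ball of radius $2\delta$. For $q=\infty$, the function $f_1=f_0$ already satisfies (4.4).

*Step 2: routing the charges.* Fix $S\in\mathcal F$, identify it with $\mathbb R^d$, and put $h=f_1|_S$. Since $S$ is full, the critical points of $h$ are exactly the $\Lambda$-points of $f_1$ on $S$. Each vertex of the graph owns boundedly many, and we can compute them from the vertex.

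All these points lie in a tame set $\Gamma$ of dimension at most one, obtained by letting $t$ vary in each emitter. Make a tame linear change of coordinates so that $x_1$ is finite-to-one on $\Gamma$. Choose $Q=[-R,R]^d$, with $R\ge8$, so that $\frac12Q$ contains all critical points of $h$.

Take a grid of small enough mesh, and shift it by a small enough amount that no critical point lies on a face. Then $h$ is tame on each grid cube meeting $Q$.

Call the grid cubes with a given first coordinate a *layer*. For small enough mesh, the part of $\Gamma\cap Q$ in any layer is covered by boundedly many ambient balls of radius $\delta$. By (T1), we can therefore list the boundedly many critical points in a given layer, together with their owners.

Give vertex $j$ a *port*, namely the grid cube containing $(j/M,0,\dots,0)$. We lay two kinds of weighted wires:

- from each critical point to the port of its owner, with weight equal to its index;
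- along each arc of the graph, from port to port, with weight $I_S$.

Number the wires using polynomially many bits. In grid coordinates, wire $i$ moves within its initial layer to the row $(\ast,i,0,\dots,0)$, follows that row to its final layer, and then moves within that layer to its destination. For small enough mesh, all wires stay in the interior of $\frac34Q$.

A cube is visited only by wires that have an end in its layer or whose number is its second coordinate. Hence the net flow through each face is bounded and computable. By (4.4), the net outflow of a cube equals the sum of the indices of the critical points in it, except at ports of unbalanced vertices.

*Step 3: constructing a vector field.* Start with $\nabla h$ on the faces of the grid, where it does not vanish. On each face, alter this field relative to the boundary of the face by the element of $\pi_{d-1}(\mathbb R^d\setminus0)=\mathbb Z$ given by the flow. Choose the sign so that one unit of outflow lowers the degree on the boundary of a cube by one.

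This alteration is tame. We collapse a central subcube of the face to its center, and insert there a fixed map of the required degree. That map is composed with a linear map of positive determinant to match the value at the center.

Every cube other than the port of an unbalanced vertex now has degree zero on its boundary. On cubes not visited by a wire, keep $\nabla h$. On the other cubes of degree zero, extend the field without zeros by Lemma 1.5. On the remaining cubes, extend it by coning.

We obtain a continuous field $v$ that is tame on each cube and equals $\nabla h$ outside $\frac34Q$. By (T2), there is $\gamma=2^{-\mathrm{poly}}$ such that $\|v\|\ge\gamma$ on $Q$, except in ports of unbalanced vertices. Also by (T2), the hypotheses of Prop. 3.3 hold for small enough $\lambda$.

The proposition gives an efficient $E_S$ supported in the interior of $Q$, whose absolute value we can make smaller than any prescribed $2^{-\mathrm{poly}}$. Any point of $Q$ with $\|\nabla(h+E_S)\|\le c\gamma$ solves one of our two instances.

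*Step 4: extending to the ambient space.* We must add $E_S$ without creating solutions on adjacent cells. Fix a cutoff $\zeta$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Let $\chi$ be a cutoff on $S$ that equals $1$ near $Q$ and is supported in $2Q$. For each $S\in\mathcal F$, add to $f_1$ the term

$$\chi(\pi x)\,\zeta(\rho/w^2)\,\big(h\circ\pi+\rho-f_1\big), \tag{4.5}$$

and call the result $f_2$. For a small enough width $w$, the supports for different cells are disjoint.

We claim that, for small enough $w$, the support of (4.5) contains no $\Lambda$-point of $f_2$. Since $f_1$ is clean, the last factor vanishes on a neighborhood of the critical points of $h$ that does not depend on $w$. This factor is $O(w)$ on the support, and $\nabla\rho$ is normal to $S$. Hence $\nabla f_2$ stays bounded as $w\to0$, and its component tangent to $S$ tends to the gradient of $h$.

A sequence of $\Lambda$-points in the support, with $w\to0$, would therefore give in the limit a pair in $\Lambda_S$ with nonzero tangential component. This contradicts $\Lambda_S\subset NS$. Since $f_1$ is locally tame, (T2) shows that some $w=2^{-\mathrm{poly}}$ suffices. We also take $w$ small enough for (W) to hold on

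$$T_S=\{x:\pi x\in Q,\ \rho(x)\le w^2\}.$$

The final cost is

$$f=f_2+\sum_{S\in\mathcal F}\zeta(4\rho/w^2)\,E_S(\pi x),$$

where each $|E_S|$ is at most a small constant times $w^2$. This function is efficient, so it satisfies the promise of Definition 1 with $L=2^{\mathrm{poly}}$.

*Step 5: decoding.* Outside the interiors of the sets $T_S$, we have $\nabla f=\nabla f_2$, and $f_2$ is locally tame with no $\Lambda$-points. By compactness, (T2) and Lemma 1.4, we have $s(x,\nabla f(x))\ge2^{-\mathrm{poly}}$ there. For small enough $\epsilon$, every solution $x$ therefore lies in some $T_S$.

If $x\in S$, the gradient of $h+E_S$ along $S$ has norm at most $\epsilon$ at $x$. Otherwise $x$ lies in another cell, along which the gradient of $f$ has norm at most $\epsilon$. On $T_S$ we can write $f=\Phi(\pi x,\rho)$ with $\partial_\rho\Phi\ge1/2$. So (W) gives

$$\|\nabla_S\Phi\|\le2\epsilon,\qquad \sqrt\rho\le2\sqrt\rho\,\partial_\rho\Phi\le2\epsilon .$$

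For $\epsilon<w/4$, the second inequality places $x$ in the region where $\Phi=h+E_S+\rho$. The first then bounds the gradient of $h+E_S$ at $\pi x$ by $2\epsilon$.

Passing to the coordinates of $Q$ changes norms by a factor of at most $2^{\mathrm{poly}}$. For small enough $\epsilon$, Step 3 now solves one of the two instances. □

# Chapter 5. Two families of varieties

## 5.1 Every finite order occurs for an algebraic surface

*Proof of Thm. 1.2.* Use coordinates $(x,y,z)$, put $t=x^2+y^2-1$, and let $Z$ be the circle $t=z=0$. For a smooth function $\eta$, consider

$$P=z\prod_{i=1}^q(z^2-it^3)+(t^2+z^2)^{2q+1}\eta .$$

Give $t$ and $z$ the weights $2$ and $3$. The first term is weighted homogeneous with simple branches, and the second has higher weighted order.

By the implicit function theorem, the zero set of $P$ near $Z$ consists of $2q+1$ sheets on the side $t>0$ and one sheet on the side $t<0$. The tangent planes of all sheets converge to the plane $z=0$ along $Z$. This description holds uniformly for $\eta$ in a $C^1$-bounded set.

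Choose $\eta$ equal to $0$ near $Z$ and to $1$ far away, so that $0$ is a regular value of $P$ off $Z$. Then $\mathcal V=\{P=0\}$ is compact, and $W=\mathcal V\setminus Z$ is an orientable surface with $2q+2$ ends. In particular, its Euler characteristic $\chi(W)$ is even.

By changing $\eta$ away from $Z$, we can join the components of $W$ with thin tubes and add handles. We may thus assume that $W$ is connected and $\chi(W)\equiv2\pmod{2q}$.

Approximate $\eta$ in $C^1$ on a large ball by a rational polynomial. Add a high power of $(x^2+y^2+z^2)/R^2$, for a suitable large $R$, to keep it above $1/2$ far away. The properties above persist, and $\mathcal V$ is now algebraic.

Every tangent cone of $\mathcal V$ is a plane, and these planes form a continuous bundle. Hence $\Lambda$ is the bundle of normal lines. It follows that $Y$ is finite and that admissible polynomials exist.

By the Thom isomorphism, $H^3_c(\Lambda_{\mathcal V\setminus Y})$ is $H^2(\mathcal V,Y)=H^2(\mathcal V)$, with coefficients twisted by the orientation of the tangent planes. This group is the cokernel of

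$$\mathbb Z=H^1(Z)\longrightarrow H^2_c(W)=\mathbb Z .$$

Sheets on opposite sides of $Z$ contribute with opposite signs, so the map is multiplication by $\pm((2q+1)-1)$. The group is therefore $\mathbb Z/2q$.

Every $e(F)$ corresponds, up to sign, to the Euler class of the bundle of tangent planes. Compute this class using a section that is nonzero and tangent to $Z$ along $Z$. The Poincaré–Hopf theorem gives $\chi(W)\equiv2$, which has order $q$ in $\mathbb Z/2q$. Thus $\mathcal O(\mathcal V)=\{q\}$, and Thm. 1.1 applies. □

## 5.2 Bounded-rank matrices

Let $\mathcal V$ be as in Thm. 1.3, and let $\mathcal M_k$ be the manifold of matrices of rank exactly $k$. The closure of its normal bundle is

$$\mathcal K=\{(X,G):X^TG=0,\ GX^T=0,\ \operatorname{rank}X\le k,\ \operatorname{rank}G\le n-k\},$$

see [13]. Without the norm constraint, a matrix of rank less than $k$ is stationary only for the zero gradient [22]. The norm constraint adds a radial multiplier, so

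$$\Lambda=\{(X,G-\lambda X):(X,G)\in\mathcal K,\ \|X\|_F\le1,\ \lambda\ge0,\ \lambda(1-\|X\|_F)=0\}. \tag{5.1}$$

For $X\ne0$, the fiber $\Lambda_X$ is orthogonal to the $O(m)\times O(n)$ orbit of $X$, which has dimension at least two. The fiber $\Lambda_0$ is a proper subset that spans $\mathbb R^{m\times n}$. So no fiber is a hyperplane or the whole space. It follows that $Y$ is finite and that $\mathcal O(\mathcal V)$ is nonempty.

**Proposition 5.1.** If $n$ is even and $k$ is odd, then $1\in\mathcal O(\mathcal V)$.

*Proof.* Choose $J\in O(n)$ with $J^2=-I$, and a matrix $E\in\mathbb R^{m\times n}$ with $E^TE=I$. We claim that $F(X)=XJ-E$ has no $\Lambda$-points.

At a $\Lambda$-point, (5.1) would give $E=B-G$ with $B=X(J+\lambda I)$ and $(X,G)\in\mathcal K$. Since $B^TG=0$, we get

$$I=B^TB+G^TG .$$

The two summands have ranks at most $k$ and $n-k$. They are therefore complementary orthogonal projectors of exactly those ranks. Hence $\operatorname{row}(B)=\operatorname{row}(G)^\perp=\operatorname{row}(X)$. This makes the $k$-dimensional space $\operatorname{row}(X)$ invariant under $J$, which is impossible for odd $k$.

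Thus $e(F)=0$. Since $Y$ is finite, some polynomial has gradient equal to $F$ on $Y$. Its Euler class vanishes by Lemma 1.6. □

**Proposition 5.2.** If $n$ is odd or $k$ is even, then $\mathcal O(\mathcal V)=\{\infty\}$.

*Proof.* The map $\Phi(X,G)=X-G$ is proper on $\mathcal K$. Let $A$ have distinct positive singular values $\sigma_1,\dots,\sigma_n$. Its preimages correspond to the $k$-element subsets $T\subset\{1,\dots,n\}$, with $X$ the sum of the terms of the SVD of $A$ indexed by $T$. These matrices $X$ are the critical points of $\frac12\|X-A\|_F^2$ on $\mathcal M_k$.

In the basis of singular vectors, the Hessian at such a point is

$$\|Z\|_F^2-2\sum_{i\in T,\ j\notin T}\frac{\sigma_j}{\sigma_i}Z_{ij}Z_{ji},$$

by [17, Prop. 2.14]. Its number of negative eigenvalues is

$$\operatorname{inv}(T)=\#\{(i,j):i\in T,\ j\notin T,\ \sigma_j>\sigma_i\}.$$

Orient the normal bundle $N\mathcal M_k$ using the splitting of the ambient space into tangent and normal spaces. Up to an overall sign, the local degree of $\Phi$ is then $(-1)^{\operatorname{inv}(T)}$.

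We claim that this orientation makes $\mathcal K$ an integral Borel–Moore cycle. The part of $\mathcal K$ with $\operatorname{rank}X=a<k$ and $\operatorname{rank}G=b$ has codimension $(m-a-b)(n-a-b)$. This equals one only if $m=n$, $a=k-1$ and $b=n-k$.

At a generic such point, $A=X-G$ has distinct singular values, the smallest of which is zero. There $\Phi$ is a local homeomorphism from $\mathcal K$. Its inverse keeps the same $k-1$ terms of the SVD together with the smallest one. The number $\operatorname{inv}(T)$ is the same on both sides of $\det A=0$, so the two boundary contributions cancel. This proves the claim.

Up to sign, the degree of $\Phi$ on this cycle is the Gaussian binomial coefficient evaluated at $-1$. Under our hypothesis,

$$\sum_{|T|=k}(-1)^{\operatorname{inv}(T)}=\binom{\lfloor n/2\rfloor}{\lfloor k/2\rfloor}\ne0 .$$

Let $P$ be the projection to the unit ball. The proper map $(X,G)\mapsto(PX,\ G+PX-X)$ sends $\mathcal K$ to $\Lambda$ and preserves $\Phi$. Hence $\Lambda$ carries an integral cycle on which $\Phi$ has nonzero degree.

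Since $\mathcal V$ is compact, the image of $e(F)$ in $H^{mn}_c(\Lambda)$ is unchanged by any homotopy of $F$. We may therefore compute it with $F(X)=X$, for which (1.2) is $-\Phi$. This image pairs nontrivially with our cycle, so every Euler class has infinite order. □

Props. 5.1 and 5.2, together with Thm. 1.1, prove Thm. 1.3.

# Chapter 6. Conclusions and future directions

Our findings concern a fixed compact feasible set, general costs with Lipschitz gradient, and a tolerance written in binary.

- The complexity of making the projected gradient small over a semialgebraic set is determined by the orders of its Euler classes (Thm. 1.1).
- Singularities can reduce the signed count of critical points to a count modulo an integer. Each resulting class $\mathcal C_q$ has a complete problem on a single algebraic surface (Thm. 1.2).
- For bounded-rank matrices in the unit ball, the answer depends only on the parities of the rank bound and the smaller matrix dimension (Thm. 1.3).

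Several questions remain open.

- The test (1.1) accepts points near the non-stationary limits studied in [17, 18]. Is there a similar classification, over all semialgebraic sets, for tests that exclude such limits?
- Which orders occur for low-rank tensor varieties? Does a finite order greater than one occur for a variety used in applications?
- Our hard costs are given by programs, and our constants depend on $\mathcal V$. What remains of the classification for explicit polynomial costs over families of varieties of growing dimension?
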